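# A Cube-Root Law for the Exact Recovery of Binary Shapes from Uniform Blurred Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary shape is digitized on a fine $n\times n$ grid, blurred, and uniformly downsampled by a factor $R$ in each direction. We determine how large $R$ can be if every fine pixel is to be recovered. Suppose that a disk of radius $\rho$ pixels rolls freely on both sides of the boundary, and that inflection points are at least $\rho$ apart. Let the kernel be a B-spline dilated to the sampling step, of degree at least three (two suffices for convex shapes). We prove that if $R\le c\rho^{1/3}$, the digital shape is the only $[0,1]$-valued image that fits the samples. Noise is amplified by at most a power of $R$, independently of $n$. Conversely, for $C\rho^{1/3}\le R\le\rho$, there are two smooth convex shapes with radii of curvature of order $\rho$ that have identical samples and differ in at least $cR^2$ pixels. On these convex shapes, box-constrained convex programs attain the optimal error order $R^2$. For Gaussian blur that is slightly wider than the sampling step, the same threshold governs stable recovery up to logarithmic factors, also for unions and intersections of boundedly many shapes.**

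***Index Terms*—Binary shape, convex recovery, lattice points, super-resolution, uniform sampling.**

## I. Introduction

A camera records a two-level object as a coarse array of grey values. These values carry sub-pixel information about the boundary, and it is natural to ask how fine a binary image they determine.

Razavikia, Amini and Daei [1] posed this question without a parametric model for the boundary. They represent the shape on a fine grid and minimize a Hankel nuclear norm over the $[0,1]$-valued images that fit the data. For an image with $r$ edge pixels, their guarantee needs $\mathcal O(r\log^4 n)$ *random* samples, up to an incoherence factor and a kernel factor. Their experiments, like actual sensors, use *uniform* samples, which the guarantee does not cover.

Exact recovery from uniform or low-pass data has mainly been established for parametric shapes. Examples are algebraic and trigonometric boundaries [2]–[4] and digital convex polygons with a given number of sides [5]. For general smooth shapes, [6] gives a condition under which total variation (TV) minimization has a binary solution, but this solution need not be the original shape. Reconstruction from local averages with second- or higher-order accuracy is studied in [7], [8]. Arithmetic methods for binary and integer signals appear in [9], [10].

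The work closest to our method is that of Mao [11]. He showed that the box constraint alone determines a binary image exactly when some combination of the measurement functions has the sign pattern of the image. In discrete tomography this property is called additivity [12]. Mao obtained a sharp sampling theorem in one dimension. In two dimensions, his geometric condition is necessary but not sufficient.

### A. Contributions

We prove a deterministic sampling theorem for non-parametric planar shapes, with a matching converse. To our knowledge, it is the first such result for exact recovery from uniform samples.

1. **Exact recovery.** Consider a shape that is smooth at scale $\rho$ and has few inflections. For polynomial-reproducing kernels such as B-splines, every box-constrained method recovers it exactly and stably when $R\le c\rho^{1/3}$ (Theorem 1). This includes the program of [1]. No randomness or incoherence is needed.
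2. **The optimal error.** For B-splines and convex shapes with radii of curvature in $[\rho,3\rho]$, the minimax error jumps from zero to order $R^2$ at $R\asymp\rho^{1/3}$ (Theorem 2). When $\rho\asymp n$, exact recovery therefore takes $\Theta(r^{4/3})$ uniform samples.
3. **Gaussian blur and corners.** Up to logarithmic factors, the guarantee extends to Gaussian blur and to Boolean combinations of boundedly many shapes. For a fixed shape cut out by regular analytic curves, any factor $n^{1-\varepsilon}$ is attainable (Theorem 3).
4. **Other kernels.** Beyond the cube-root scale, worst-case recovery is severely unstable for Gaussians and for every bounded kernel of width $\mathcal O(R)$ (Theorem 4).

Several ingredients are classical. Collinearity of lattice points near short arcs, and the dissection of a curve by rational tangents, come from lattice point theory [13], [14]. Corners are handled with Newman's construction [15], as used by Beigel, Reingold and Spielman [16]. The analytic case uses the determinant method of Bombieri and Pila [17]. The main new steps are the global certificate of Proposition 1 and the switchable arcs of Lemma 4.

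### B. Notation

Points of $\mathbb Z^2$ are *pixels*, and $\Theta=[n]^2$ is the image plane. For an integer $R\ge1$, points of $R\mathbb Z^2$ are *nodes*. The closed disk with centre $x$ and radius $a$ is $B(x,a)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are element-wise. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the degree $\ell$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$.

### C. Organization of the paper

Section II describes the shapes and kernels. Section III presents the recovery program and its certificate. Section IV states the guarantees, which are proved in the appendices.

## II. Shape Images and Measurement Procedure

### A. Shape Images

The digitization of $S\subset\mathbb R^2$ is the image $\boldsymbol I[x]=\mathbf 1_S(x)$, $x\in\Theta$. We call $s(x)=2\cdot\mathbf 1_S(x)-1$ the *colour* of $x$.

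**Definition 1.** For an integer $\ell\ge2$, the class $\mathcal S(\rho,\ell)$ consists of the compact sets $S$ with two properties:

- Each boundary point lies on a disk of radius $\rho$ contained in $S$, and on a disk of radius $\rho$ whose interior misses $S$.
- Each boundary arc of length at most $\rho$ splits into at most $\ell-1$ subarcs, along each of which the tangent turns monotonically.

An *oval* is a convex body in $[1,n]^2$ whose boundary is smooth, with radius of curvature in $[\rho,3\rho]$.

Ovals belong to $\mathcal S(\rho,2)$ by Blaschke's rolling theorem. The class $\mathcal S(\rho,3)$ allows holes, several components, straight pieces, and inflection points spaced at least $\rho$ apart.

### B. Blurring Kernels

The samples of an image $\boldsymbol X$ are

$$(\mathcal A\boldsymbol X)[z]=R^{-2}\sum_{x\in\Theta}\boldsymbol X[x]\,\varphi_z(x),\qquad \varphi_z(x)=\varphi\Big(\frac{x-z}{R}\Big),\quad z\in R\mathbb Z^2. \tag{1}$$

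**Definition 2.** A kernel $\varphi\ge0$ has *degree $\ell$ and radius $L\ge1$* if it vanishes outside $B(0,L)$ and the moments

$$\sum_{k\in\mathbb Z^2}(k-y)^\alpha\varphi(y-k),\qquad|\alpha|\le\ell,$$

do not depend on $y\in\mathbb R^2$, and equal $1$ for $\alpha=0$ and $0$ for $|\alpha|=1$. We write $w=LR$.

These are the Strang–Fix conditions. The centred tensor-product B-spline of degree $\ell$ satisfies them with $L=(\ell+1)/\sqrt2$. For this kernel, every $\varphi_z$ is a polynomial of total degree at most $2\ell$ on each *cell* of a square grid of step $R$.

## III. Recovery from Blurred Samples

Given data $\boldsymbol Y$ with $\|\boldsymbol Y-\mathcal A\boldsymbol I\|_\infty\le\eta$, consider the linear feasibility problem

$$\text{find }\boldsymbol X\in[0,1]^{\Theta}\quad\text{such that}\quad\|\mathcal A\boldsymbol X-\boldsymbol Y\|_\infty\le\eta. \tag{2}$$

Our upper bounds hold for all solutions of (2). They therefore apply to the Hankel programs (16) and (17) of [1], and to box-constrained TV minimization.

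For a function $f$ on the nodes, put $\mathcal Qf=\sum_zf(z)\varphi_z$. Under Definition 2, $\mathcal Qf(x)$ is an average of $f$ over the nodes in $B(x,w)$, and the weights have barycentre $x$. If $\boldsymbol X\in[0,1]^\Theta$ and $\boldsymbol H=\boldsymbol X-\boldsymbol I$, then $\boldsymbol H=-s|\boldsymbol H|$. Hence

$$\sum_{x\in\Theta}s(x)\,\mathcal Qf(x)\,|\boldsymbol H[x]|=-R^2\sum_zf(z)\,(\mathcal A\boldsymbol H)[z]. \tag{3}$$

As in [11], it suffices to make $s\,\mathcal Qf$ positive at every pixel.

**Proposition 1.** *Let $S\in\mathcal S(\rho,\ell)$, and let $\varphi$ have degree $\ell$. If $w^3\le c\rho$, there is an $f$ with $|f|\le1$ such that*

$$s(x)\,\mathcal Qf(x)\ge c\,w^{-\ell-2}\qquad\text{for all }x\in\mathbb Z^2 .$$

The exponent $1/3$ has a simple origin. Applied to the signed distance to the boundary, $\mathcal Q$ gives the right sign except in a strip of width about $w^2/\rho$. A piece of this strip of length $w$ has area about $w^3/\rho$. When this area is small, the piece contains no lattice triangle, so its pixels are collinear. The remaining signs can then be corrected by one-dimensional constructions.

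## IV. Theoretical Guarantees

**Theorem 1.** *Let $S\in\mathcal S(\rho,\ell)$, and let $\varphi$ have degree $\ell$ and radius $L$. If $LR\le c\rho^{1/3}$, then every $\boldsymbol X\in[0,1]^\Theta$ satisfies*

$$\|\boldsymbol X-\boldsymbol I\|_\infty\le C(LR)^{3\ell+8}\,\|\mathcal A\boldsymbol X-\mathcal A\boldsymbol I\|_\infty. \tag{4}$$

*In particular, $\boldsymbol I$ is the only solution of (2) when $\eta=0$.*

**Remark 1.** If $\eta\le c(LR)^{-3\ell-8}$, rounding any solution of (2) gives $\boldsymbol I$. Thus $\mathcal O(\log(2LR))$ bits per sample suffice, whatever the size of the image.

**Theorem 2.** *Let $\varphi$ be the B-spline of degree $\ell\ge2$, and let $\rho\ge C$ and $n\ge8\rho$.*

*(a) For every oval and every $R$, each solution of (2) with $\eta=0$ satisfies $\|\boldsymbol X-\boldsymbol I\|_1\le C\min(R,\rho)^2$.*

*(b) If $R\ge C\rho^{1/3}$, there are two ovals whose digitizations have identical samples and differ in at least $c\min(R,\rho)^2$ pixels.*

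*Consequently, with the infimum taken over all reconstruction maps $\mathcal R$,*

$$\inf_{\mathcal R}\ \sup_{\text{ovals}}\|\mathcal R(\mathcal A\boldsymbol I)-\boldsymbol I\|_1\ \begin{cases}=0,&R\le c\rho^{1/3},\\ \asymp\min(R,\rho)^2,&R\ge C\rho^{1/3}.\end{cases}$$

**Remark 2.** For $\rho\asymp n$, an oval has $r\asymp n$ edge pixels. The coarsest grid that determines all ovals has $(n/R)^2\asymp r^{4/3}$ nodes. For these kernels, no algorithm achieves a count of $\mathcal O(r\log^4n)$ with uniform samples.

**Remark 3.** The limit on inflections cannot be dropped. Suppose that a straight side of a shape runs along a pixel row. Arbitrarily small smooth perturbations can colour that row in any way. If $R\ge2^{\ell+1}$, colour $2^{\ell+1}$ consecutive pixels of one cell by the Thue–Morse sequence or by its complement. By (7) below, the two images have the same B-spline samples, however large $\rho$ is.

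We next consider Gaussian blur:

$$(\mathcal A_\sigma\boldsymbol X)[z]=\frac1{2\pi\sigma^2}\sum_{x\in\Theta}\boldsymbol X[x]\,G(x-z),\qquad G(x)=e^{-|x|^2/2\sigma^2}.$$

**Theorem 3.** *Let $S$ be formed from $S_1,\dots,S_k$ by unions, intersections and complements. Assume one of the following.*

*(a) Each $S_i$ is in $\mathcal S(\rho,\ell)$ with $\rho\le n$. Put $W=c\rho^{1/3}$.*

*(b) $S_i=\{x:F_i(x/n)\ge0\}$, where the $F_i$ are fixed, real-analytic near $[0,1]^2$, and have nonzero gradient on their zero sets. Fix $\varepsilon\in(0,1)$ and put $W=n^{1-\varepsilon}$.*

*Observe the nodes within distance $W$ of $\Theta$. If $n\ge C$ and*

$$CR\log n\le\sigma\le \frac{W}{C\log n},$$

*then every $\boldsymbol X\in[0,1]^\Theta$ satisfies*

$$\|\boldsymbol X-\boldsymbol I\|_\infty\le e^{C\log^2n}\,\|\mathcal A_\sigma\boldsymbol X-\mathcal A_\sigma\boldsymbol I\|_\infty. \tag{5}$$

*Here $C$ depends on $k,\ell$ in (a), and on $F_1,\dots,F_k,\varepsilon$ in (b).*

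**Theorem 4.** *Let $n\ge8\rho$. The constants below are absolute.*

*(a) Let $\varphi$ be any kernel with $|\varphi|\le1$ that vanishes outside $B(0,L)$, $L\ge1$. If $C\rho^{1/3}\le R\le\rho^{2/3}$, two ovals have digitizations $\boldsymbol I\ne\boldsymbol I'$ with*

$$\|\mathcal A(\boldsymbol I-\boldsymbol I')\|_\infty\le C\exp\big(-cL^{-2}R/\rho^{1/3}\big).$$

*(b) If $C\rho^{1/3}\le\sigma\le\rho^{2/3}$, two ovals have digitizations $\boldsymbol I\ne\boldsymbol I'$ with*

$$\sup_{z\in\mathbb R^2}\big|\mathcal A_\sigma(\boldsymbol I-\boldsymbol I')[z]\big|\le\exp\big(-c(\sigma/\rho^{1/3})^{1/3}\big).$$

**Remark 4.** Let $\rho\asymp n$ be large. For ovals, (5) holds with $\sigma\asymp\rho^{1/3}/\log n$ and $R\asymp\rho^{1/3}/\log^2n$. By Theorem 4(b), it fails at $\sigma=\rho^{1/3}\log^7n$, even without downsampling.

## V. Conclusion

With B-spline sampling, smooth shapes with few inflections can be super-resolved exactly by a factor of order $\rho^{1/3}$, and in the worst case by no more. The box constraint alone attains this limit. On ovals it also attains the optimal error order beyond the limit, so there a Hankel or TV objective can improve only the worst-case constants. We have not optimized the constants or the exponent in (4). Corners are covered only for Gaussian blur, and their treatment with B-splines of fixed degree remains open.

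## Appendix A: Proofs of Proposition 1 and Theorem 1

Let $d$ be the signed distance to $\partial S$, so that $S=\{d\ge0\}$. We use the following standard consequences of the two-disk condition (see [18]). The function $d$ is 1-Lipschitz. On $\{|d|\le\rho/2\}$ it is $C^1$, with $|\nabla d|=1$, and $\nabla d$ is $(2/\rho)$-Lipschitz along segments. Along such a segment,

$$|d(x')-d(x)-\nabla d(x)\cdot(x'-x)|\le|x'-x|^2/\rho. \tag{6}$$

Within distance $\rho/10$ of a boundary point, $S$ is the subgraph of a $C^1$ function over the tangent line, and the graph has length less than $\rho$.

**Lemma 1.** *The colour changes at most $\ell$ times along any segment of length at most $\rho/10$.*

*Proof.* We may assume that the segment meets $\partial S$, and we use the subgraph description there. A vertical segment has at most one change. On any other segment, the colour records whether $g\ge0$, where $g$ is the graph function minus an affine function.

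If $\ell+2$ points had alternating colours, $g'$ would have alternating strict signs at $\ell+1$ points. It would then need at least $\ell$ intervals of monotonicity, contrary to Definition 1. ∎

**Lemma 2.** *Let $g\in C^1(\mathbb R)$ have a $\kappa$-Lipschitz derivative. There is a function $h_1$ with $|h_1-g|\le5\kappa w^2$ such that, for each $t$, one of the following holds:*

*(i) $h_1$ is affine on $[t-w,t+w]$, and $\operatorname{sign}h_1(t)=\operatorname{sign}g(t)$;*

*(ii) every nonzero value of $h_1$ on $[t-w,t+w]$ has the sign of $g(t)$.*

*Proof.* Rescale so that $\kappa=w=1$. Call a zero $t_0$ of $g$ *steep* if $|g'(t_0)|>4$. Then $g$ is strictly monotone on $[t_0-4,t_0+4]$ and has no other zero there. For each steep zero, set $h_1(t)=g'(t_0)(t-t_0)$ on $[t_0-2,t_0+2]$. Elsewhere set $h_1=g\,\mathbf 1_{\{|g|>5\}}$. Then $|h_1-g|\le5$, and $h_1$ has the sign of $g$ wherever $h_1\ne0$.

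If $t$ is within distance 1 of a steep zero, (i) holds. Otherwise, let $|t'-t|\le1$, and suppose that $g$ has a zero between $t$ and $t'$, endpoints included. This zero is not steep. Hence $|g(t')|\le4.5$, and $t'$ is farther than 3 from every steep zero. So $h_1(t')=0$, which proves (ii). ∎

### Proof of Proposition 1

Put $\theta=w^2/\rho$ and $b=1/(1000w)$. By taking $c$ small, we may assume that $\theta\le b/1000$ and that $\rho/w$ exceeds any given constant.

*Step 1: chains.* Call a pixel *critical* if $|d(x)|\le b$. Join two critical pixels when their distance is at most $2w$, and call the connected components *chains*.

Suppose that $x'$ and $x''$ are both joined to $x$. By (6), the components of $x'-x$ and $x''-x$ along $\nabla d(x)$ are at most $2b+4\theta\le3b$ in absolute value. Thus

$$|\det(x'-x,\,x''-x)|\le12bw<1 .$$

The determinant is an integer, so it vanishes. By connectedness, every chain lies on a line.

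A node is *attached* to a chain if it is within distance $w$ of one of its pixels. No node is attached to two chains, so we can treat the chains separately.

*Step 2: weak signs on a chain.* Fix a chain $\Gamma$, and take orthonormal coordinates $(t,u)$ with $\Gamma\subset\{u=0\}$. If $\Gamma$ is a single pixel, take the line orthogonal to $\nabla d$ there. Let $J$ be the interval spanned by $\Gamma$, extended by $w$ at both ends, and put $g(t)=d(t,0)$ on $J$.

Consecutive pixels of $\Gamma$ are at distance between $1$ and $2w$. By the mean value theorem, each $t\in J$ is within $3w$ of a point where $|g'|\le2b$. Hence $|g'|\le2b+6w/\rho\le3b$ on $J$. Since $|\nabla d|=1$, we can orient $u$ so that $1-9b^2\le\partial_ud(t,0)\le1$ on $J$. By (6), every attached node $(t,u)$ satisfies

$$|d(t,u)-u-g(t)|\le\theta+9b^2w\le b/100 .$$

Extend $g$ to $\mathbb R$ by its tangent lines, and apply Lemma 2 with $\kappa=2/\rho$. This gives $|h_1-g|\le10\theta$. We regard functions of $t$ as functions on the nodes. Since $\mathcal Q$ is an average with barycentre $x$, both cases of the lemma give

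$$s(x)\,\mathcal Qh_1(x)\ge0\qquad(x\in\Gamma).$$

*Step 3: strict signs on a chain.* We need a second correction.

**Lemma 3.** *There is a function $h_2$ of $t$ with $|h_2|\le1$ and $s(x)\,\mathcal Qh_2(x)\ge cw^{-\ell}$ for all $x\in\Gamma$.*

*Proof.* Measure $t$ in units of $w$. Put a *mark* midway between any two consecutive pixels of $\Gamma$ that have different colours. Let $\bar s(t)=\pm1$ be the step function that switches at the marks and equals $s$ on $\Gamma$. Every pixel of $\Gamma$ is at distance at least $1/(2w)$ from every mark.

For a polynomial $P(t)$ of degree at most $\ell$, Definition 2 gives

$$\mathcal QP=P+\sum_{j\ge1}m_jP^{(j)}/j!$$

with constants $|m_j|\le1$. Inverting this triangular operator gives $\widetilde P=P+\sum_{j\ge1}a_jP^{(j)}$, with $\mathcal Q\widetilde P=P$ and $|a_j|\le C$. If all roots of $P$ are at distance at least $A$ from $t$, then $|P^{(j)}(t)|\le(\ell/A)^j|P(t)|$. Fix $A=A(\ell)\ge2$ so large that this implies $|\widetilde P(t)-P(t)|\le|P(t)|/2$.

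Group the marks by linking those at distance at most $2A+4$. By Lemma 1, a group has at most $\ell$ marks. The closed $(A+2)$-neighbourhoods of the groups are disjoint intervals of bounded length. On each of them, let $P=\pm\prod_i(t-t_i)$, where the $t_i$ are the marks of the group and the sign agrees with $\bar s$. Set $h=\widetilde P$ there, and $h=\bar s$ outside these intervals. Then $|h|\le C$.

If $x\in\Gamma$ is within $A+1$ of a mark, then $\mathcal Qh(x)=P(x)$, so $s(x)\mathcal Qh(x)\ge(2w)^{-\ell}$. Otherwise $s(x)h\ge1$ at every node that contributes to $\mathcal Qh(x)$. Take $h_2=h/C$. ∎

*Step 4: assembly.* Let $\bar d$ be $d$ clipped to $[-3w,3w]$. At a node attached to a chain, set

$$f_0=u+h_1(t)+\tfrac b{10}\,h_2(t),$$

using the coordinates and functions of that chain. At all other nodes, set $f_0=\bar d$. Attached nodes have $\bar d=d$. Therefore, at every node,

$$|f_0-\bar d|\le b/100+10\theta+b/10\le b/4 .$$

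There are three kinds of pixels.

- If $x$ is critical, then $\mathcal Qu(x)=0$. Steps 2 and 3 give $s\,\mathcal Qf_0\ge cw^{-\ell-1}$.
- If $b<|d(x)|\le2w$, then $|\mathcal Q\bar d(x)-d(x)|\le\theta$ by (6). So $s\,\mathcal Qf_0\ge b-\theta-b/4\ge b/2$.
- If $|d(x)|>2w$, then $s(x)\bar d\ge w$ on $B(x,w)$. So $s\,\mathcal Qf_0\ge w-b/4$.

The function $f=f_0/(4w)$ proves the proposition. ∎

### Proof of Theorem 1

Let $\gamma=cw^{-\ell-2}\le1$ be the margin in Proposition 1. Fix $x_0\in\Theta$, and put $\mu(x)=\exp(-\gamma|x-x_0|/(4w))$. If $|z-x|\le w$, then $|\mu(z)-\mu(x)|\le\gamma\mu(x)/2$. Hence $s\,\mathcal Q(\mu f)\ge\gamma\mu/2$ at every pixel. Applying (3) to $\mu f$ gives

$$\frac\gamma2|\boldsymbol H[x_0]|\le R^2\sum_z\mu(z)\,\|\mathcal A\boldsymbol H\|_\infty\le C\frac{w^2}{\gamma^2}\|\mathcal A\boldsymbol H\|_\infty .$$

This is (4). ∎

In [1], only the nodes inside $\Theta$ are observed. For B-splines this is enough when $S\subset[1,n]^2$ stays farther than $4w$ from the border. Indeed, set $f_0=0$ at the nodes outside $\Theta$. At each affected pixel of $\Theta$, the remaining nodes have $f_0\le-w$ and total weight at least $c$. The margin on $\Theta$ is therefore preserved.

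## Appendix B: Proofs of Theorems 2 and 4

### Proof of Theorem 2(a)

By Theorem 1, we may assume that $w\ge c\rho^{1/3}$. If $w>\rho/10$, we use $\sum_z\varphi_z=1$. It gives $\|\boldsymbol X\|_1=\|\boldsymbol I\|_1\le C\rho^2$, which suffices.

Let $w\le\rho/10$, and keep $\theta$ and $\bar d$ from Appendix A. As in Step 4, $s\,\mathcal Q\bar d\ge\theta$ where $|d|\ge2\theta$, and $s\,\mathcal Q\bar d\ge-\theta$ elsewhere. By (3),

$$\|\boldsymbol H\|_1\le2\sum_{|d(x)|<2\theta}|\boldsymbol H[x]|\le2\,\#\{x\in\mathbb Z^2:|d(x)|<2\theta\}.$$

Van der Corput's theorem [19] states that if a smooth convex body has radius of curvature at most $\rho'\ge1$, its number of lattice points differs from its area by at most $C\rho'^{2/3}$. We apply it to the parallel bodies $\{d\ge\pm2\theta\}$, whose radii of curvature lie in $[\rho/2,4\rho]$. The count above is then at most $C(\rho\theta+\rho^{2/3})\le Cw^2$. ∎

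### Switchable arcs

For the converses, we replace short arcs of a circle by parabolas that are invariant under an affine symmetry of the lattice.

Let $D$ be any disk of radius $2\rho$. For a primitive vector $v\in\mathbb Z^2$, let $y_v\in\partial D$ be the point where the counterclockwise tangent has direction $v$.

**Lemma 4.** *There are absolute constants $c_1,C_1$ with the following property. Let $K,m\ge1$ be integers with $|v|^3K^3m\le c_1\rho$, and put $\lambda=C_1(\rho Km/|v|)^{1/2}$. Then there are smooth convex bodies $S_\omega$, $\omega\in\{0,1\}^K$, such that:*

1. *Each $S_\omega$ has radius of curvature in $[\rho,3\rho]$ and agrees with $D$ outside $B(y_v,\lambda)$.*
2. *$S_\omega\cap\mathbb Z^2$ is the disjoint union of $S_0\cap\mathbb Z^2$ and the sets $T^j\Delta$ with $\omega_j=1$, $0\le j<K$. Here $T$ is an affine bijection of $\mathbb Z^2$, and $T^jx$ is a polynomial of degree at most two in $j$.*
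3. *$|\Delta|\ge m^2/4$, and $|\Delta|=1$ if $m=1$.*

*Proof.* Let $M$ be a large absolute constant, and put $c_1=M^{-5}$, $\delta=m/|v|$ and $h=K\delta$. Use orthonormal coordinates $(t,u)$ centred at $y_v$, with $t$ along $v$ and $u$ pointing into $D$.

The pixels lie in rows parallel to $v$, spaced $1/|v|$ apart. Choose a row at a height $u_1\in[Mh,(M+1)h]$. For suitable reals $t_0$ and $\alpha$, row $i$ is

$$u=u_1+i/|v|,\qquad t\in t_0+(\alpha i+\mathbb Z)|v| .$$

The half of the circle with $t\ge0$ is the graph $t=F(u)=\sqrt{4\rho u-u^2}$. Note that $h\le c_1\rho$. Put $\kappa=\rho^{1/2}(Mh)^{-3/2}$. On $J=[u_1-2h,u_1+2h]$ we have, with constants independent of $M$,

$$F\asymp\kappa(Mh)^2,\qquad F'\asymp\kappa Mh,\qquad -F''\asymp\kappa,\qquad|F'''|\le C\kappa/(Mh).$$

Set $\nu=|v|^3/m$. Then $(\nu/\kappa)^2=M^3|v|^3K^3m/\rho\le M^{-2}$. Define

$$P(u)=F(u_1)+\beta_1(u-u_1)+\beta_2(u-u_1)^2 ,$$

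where $\beta_1$ and $\beta_2$ are as close as possible to $F'(u_1)$ and $F''(u_1)/2$, subject to

$$\beta_1\delta\in(\alpha m+\mathbb Z)|v|,\qquad\beta_2\in\nu\mathbb Z .$$

The rounding errors are at most $|v|/\delta\le\nu h$ and $\nu$. Thus $|(P-F)^{(j)}|\le C\kappa h^{2-j}/M$ on $J$ for $j=0,1,2$.

On row $i$,

$$P(u+\delta)-P(u)=\beta_1\delta+\beta_2\frac{m(2i+m)}{|v|^2}\in(\alpha m+\mathbb Z)|v| .$$

Hence the affine map $T(t,u)=(t+P(u+\delta)-P(u),\,u+\delta)$ sends row $i$ onto row $i+m$. It preserves $t-P(u)$. Its iterates

$$T^j(t,u)=(t+P(u+j\delta)-P(u),\,u+j\delta)$$

are quadratic in $j$.

Take a smooth cutoff $\chi$ supported in $J$, equal to 1 on $[u_1-h,u_1+h]$, with $|\chi^{(j)}|\le Ch^{-j}$ for $j\le2$. Fix a smooth bump $0\le\psi\le1$ supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. We obtain $S_\omega$ by replacing $F$ with

$$F_\omega=F+\chi\,(P-F)+m|v|\sum_{j<K}\omega_j\,\psi\Big(\frac{u-u_1}\delta-j\Big).$$

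Since $m|v|=\nu\delta^2$, this changes each of $F,F',F''$ by a factor $1+\mathcal O(1/M)$. The same holds for the curvature. For large $M$, the new boundary is a simple closed curve with radius of curvature in $[\rho,3\rho]$, so it is convex. The change takes place within distance $C\sqrt{\rho Mh}$ of $y_v$. This proves item 1.

Let $\Delta$ be the set of pixels with $0<t-P(u)\le m|v|\,\psi((u-u_1)/\delta)$. The $j$th bump adds exactly the pixels $T^j\Delta$, which proves item 2. Each row with $|i|\le m/4$ contributes exactly $m$ pixels to $\Delta$, and rows with $|i|\ge m/2$ contribute none. This proves item 3. ∎

### Proof of Theorem 2(b)

Let $\tau_j\in\{0,1\}$ be the parity of the binary digit sum of $j$ (the Thue–Morse sequence). Prouhet's identity states that

$$\sum_{j=0}^{2^{k+1}-1}(-1)^{\tau_j}p(j)=0\quad\text{for every polynomial $p$ of degree at most }k. \tag{7}$$

It holds because $\prod_{i=0}^k(1-y^{2^i})$ vanishes to order $k+1$ at $y=1$.

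Put $a=\min(R,\rho)$, $K=2^{4\ell+1}$ and $N=(\rho/a)^{1/2}\ge1$. Put $m=\lfloor c_2\rho/N^3\rfloor$, where $c_2=c_2(\ell)$ is small. Since $a\ge C\rho^{1/3}$, we have $m\ge1$ and $m\asymp\rho/N^3$.

There are at least $cN^2$ primitive vectors $v$ with $N/2\le|v|\le N$. Lemma 4 applies to each of them, with

$$\lambda\le C_1(2Kc_2)^{1/2}a\le a/10 .$$

Their directions differ by angles of at least $N^{-2}$, so the points $y_v$ are at least $a$ apart.

Choose the centre of $D$ uniformly at random in $[3\rho,3\rho+a]^2$. Each disk $B(y_v,a/10)$ lies in a single cell with probability at least $0.64$. Fix a centre for which at least half of these disks do so.

In each such disk, modify $D$ with the pattern $\omega_j=\tau_j$ to obtain $S$, and with $\omega_j=1-\tau_j$ to obtain $S'$. The disks are disjoint, so both sets are ovals.

On one such disk, every $\varphi_z$ is a polynomial of degree at most $2\ell$. Hence $\sum_{x\in\Delta}\varphi_z(T^jx)$ is a polynomial of degree at most $4\ell$ in $j$, for $0\le j<K$. By (7), the two digitizations have identical samples. They differ in at least

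$$cN^2m^2\ge c\rho^2/N^4=ca^2$$

pixels.

Any reconstruction map errs by at least half of this number on one of the two images. Together with part (a) and Theorem 1, this gives the minimax statement. ∎

### Proof of Theorem 4

Let $a=R$ in (a) and $a=\sigma$ in (b). Put $m=1$ and $K=\lfloor ca/\rho^{1/3}\rfloor$. For small $c$, the number $N=(c_1\rho)^{1/3}/K$ is at least 1. Choose a primitive $v$ with $N/2\le|v|\le N$. Lemma 4 gives $2^K$ ovals whose digitizations differ only in the $K$ pixels $T^jx_0$, where $\Delta=\{x_0\}$. These pixels lie in a disk of radius $CK\rho^{1/3}\le a/3$.

(a) At most $CL^2$ samples depend on $\omega$. Each is within $K/R^2\le1$ of its value at $\omega=0$. By the pigeonhole principle, two of the $2^K$ sample vectors are within $C2^{-cK/L^2}$ of each other.

(b) Let $p=\lfloor K^{1/3}\rfloor$. The vector of power sums $\sum_j\omega_jj^i$, $0\le i\le2p$, takes at most $(K^{2p+1}+1)^{2p+1}$ values. This is less than $2^K$ for large $K$, so two patterns share these sums. The difference of their images annihilates all polynomials of degree at most $p$.

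Directional derivatives of $G$ of order $j$ are bounded by $j!\,\sigma^{-j}$. On the disk, every translate of $G$ is therefore within $3^{-p-1}$ of its Taylor polynomial of degree $p$. The blurred images differ by at most $K\sigma^{-2}3^{-p-1}\le e^{-K^{1/3}}$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 5.** *Under the assumptions of Theorem 3, there is a constant $k'$ with the following property. For every $x_0\in\Theta$, the colour on $\Theta\cap B(x_0,W)$ is a Boolean function of $k'$ conditions $q_i\ge0$, where the $q_i$ are polynomials of degree at most $k'$.*

*Proof.* It suffices to treat a single set $S_i$.

(a) Apply Proposition 1 with the B-spline of degree $\ell$ and step $\lceil2W\rceil+4$. After an integer translation, $B(x_0,W)$ lies in one cell. There the certificate is a polynomial of degree at most $2\ell$.

(b) Write $F=F_i$ and work in the variable $y=x/n$, so that the disk has radius $n^{-\varepsilon}$. Choose $p$ such that $N=\binom{p+2}2$ satisfies $\varepsilon(N-1)/2\ge p+1$. Put $\delta=n^{-pN-1}$. A Taylor polynomial of bounded degree approximates $F$ within $\delta/2$ on the disk. It gives the right colour wherever $|F|>\delta$.

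The remaining pixels of the disk are within $\mathcal O(\delta)$ of the curve $F=0$. Near the disk, this curve is a graph over one coordinate axis, with uniformly bounded derivatives of each fixed order. Following [17], take any $N$ of these pixels and form the determinant of the $N$ monomials of degree at most $p$ at them.

This determinant is an integer multiple of $n^{-pN}$. Moving the points onto the graph changes it by $\mathcal O(\delta)$. On the graph, Taylor expansion in the graph parameter bounds it by $\mathcal O(n^{-\varepsilon N(N-1)/2})$. For large $n$ it therefore vanishes. Hence all the remaining pixels lie on the zero set $Z$ of a nonzero polynomial of degree at most $p$.

It remains to describe the colour on $Z$. Cylindrical decomposition splits $Z\cap[0,1]^2$ into boundedly many points and semialgebraic arcs of bounded complexity. Each arc projects homeomorphically onto an interval of a coordinate axis.

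The intersections of these arcs with $\{F\ge0\}$ belong to a fixed family definable in the o-minimal structure $\mathbb R_{\rm an}$. The members of such a family have a uniformly bounded number of connected components [20]. Each component is cut out of its arc by two linear inequalities, which completes the description. ∎

We now prove the theorem. Fix $x_0\in\Theta$ and take it as the origin. Below, $E$ denotes quantities bounded by $\exp(C_0\log^2n)$, where $C_0$ depends only on $k'$.

*Step 1: one polynomial per disk.* Consider a condition $q_i\ge0$ from Lemma 5. After adding a small constant and rescaling, we have $q_i\ge1$ at the pixels of $\Theta\cap B(0,W)$ that satisfy it, and $q_i\le-1$ at the others.

These requirements form a feasible system of linear inequalities in boundedly many coefficients, with integer data bounded by $n^{k'}$. Cramer's rule, applied to a minimal face, gives a solution with coefficients at most $n^{\mathcal O(1)}$. We may thus assume that $1\le|q_i|\le M=n^{\mathcal O(1)}$ at these pixels.

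As in [15], [16], put

$$U(t)=\prod_{j=0}^{\lfloor\log_2M\rfloor}(t+2^j)^{2k'} .$$

For $1\le t\le M$, some $j$ has $2^j\le t\le2^{j+1}$. Hence $U(t)\ge1$ and $0\le U(-t)\le9^{-k'}U(t)$. Let $\Phi:\{\pm1\}^{k'}\to\{\pm1\}$ be the Boolean function of Lemma 5, and set

$$q=\sum_{\epsilon\in\{\pm1\}^{k'}}\Phi(\epsilon)\prod_iU(\epsilon_iq_i).$$

At a pixel of $\Theta\cap B(0,W)$, the term with $\epsilon_i=\operatorname{sign}q_i$ has sign $s$ and magnitude at least 1. The other terms total at most $(1+9^{-k'})^{k'}-1\le\frac12$ times this magnitude. So $s\,q\ge\frac12$ there.

The polynomial $q$ has degree $\mathcal O(\log n)$ and coefficients at most $E$. Since $\boldsymbol H=-s|\boldsymbol H|$,

$$\tfrac12|\boldsymbol H[0]|\le\Big|\sum_{x\in\Theta}q(x)G(x)\boldsymbol H[x]\Big|+E\,e^{-W^2/2\sigma^2}\|\boldsymbol H\|_\infty. \tag{8}$$

*Step 2: the samples control the sum.* Let $\widehat H(\xi)=\sum_x\boldsymbol H[x]e^{\mathrm i\xi\cdot x}$ and $\xi_j=\xi+2\pi j/R$. Poisson summation gives

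$$R^2\sum_{z\in R\mathbb Z^2}(\mathcal A_\sigma\boldsymbol H)[z]\,e^{\mathrm i\xi\cdot z}=\sum_{j\in\mathbb Z^2}e^{-\sigma^2|\xi_j|^2/2}\,\widehat H(\xi_j).$$

We use this identity in the original coordinates, since $|\widehat H|$ does not depend on the origin. For $\|\xi\|_\infty\le\pi/R$ we have $|\xi_j|\ge\pi|j|/R$. The terms with $j\ne0$ therefore total at most $Ee^{-\sigma^2/R^2}\|\boldsymbol H\|_\infty$. The unobserved nodes contribute at most $Ee^{-W^2/4\sigma^2}\|\boldsymbol H\|_\infty$. Put $\zeta=e^{-\sigma^2/R^2}+e^{-W^2/4\sigma^2}$. Then

$$e^{-\sigma^2|\xi|^2/2}|\widehat H(\xi)|\le E\big(\|\mathcal A_\sigma\boldsymbol H\|_\infty+\zeta\|\boldsymbol H\|_\infty\big),\qquad\|\xi\|_\infty\le\pi/R. \tag{9}$$

For all other $\xi$, the left side of (9) is at most $E\,\zeta\,e^{-|\xi|^2/4}\|\boldsymbol H\|_\infty$.

Differentiating the Fourier representation of $G$ gives

$$q(x)G(x)=\int\widetilde q(\xi)\,e^{-\sigma^2|\xi|^2/2}e^{\mathrm i\xi\cdot x}\,d\xi .$$

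Because $1\le\sigma\le n$, the polynomial $\widetilde q$ has degree $\mathcal O(\log n)$ and coefficients at most $E$. In particular, $\int|\widetilde q|\,e^{-|\xi|^2/4}d\xi\le E$. Inserting this representation in (8) and maximizing over $x_0$, we obtain

$$\|\boldsymbol H\|_\infty\le E\|\mathcal A_\sigma\boldsymbol H\|_\infty+E\zeta\|\boldsymbol H\|_\infty .$$

The assumptions give $\zeta\le2\exp(-\tfrac14C^2\log^2n)$. For large $C$ we have $E\zeta\le\frac12$, and (5) follows. ∎

## References

[1] S. Razavikia, A. Amini, and S. Daei, "Reconstruction of binary shapes from blurred images via Hankel-structured low-rank matrix recovery," *IEEE Trans. Image Process.*, vol. 29, 2020.

[2] M. Fatemi, A. Amini, and M. Vetterli, "Sampling and reconstruction of shapes with algebraic boundaries," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] H. Pan, T. Blu, and P. L. Dragotti, "Sampling curves with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 62, 2014.

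[4] G. Ongie and M. Jacob, "Off-the-grid recovery of piecewise constant images from few Fourier samples," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[5] J. Žunić, "A characterization of discretized polygonal convex regions by discrete moments," *Lecture Notes in Comput. Sci.*, vol. 2905, 2003.

[6] M. Fatemi, A. Amini, L. Baboulaz, and M. Vetterli, "Shapes from pixels," *IEEE Trans. Image Process.*, vol. 25, 2016.

[7] B. Swartz, "The second-order sharpening of blurred smooth borders," *Math. Comp.*, vol. 52, 1989.

[8] A. Cohen, O. Mula, and A. Somacal, "High order recovery of geometric interfaces from cell-average data," *ESAIM: M2AN*, vol. 59, 2025.

[9] P. Sarangi, R. Hattori, T. Komiyama, and P. Pal, "Super-resolution with binary priors: Theory and algorithms," arXiv:2301.01724, 2023.

[10] H. Levinson and I. Viviano, "Recovery of integer signals from limited DFT samples: Lattice methods and stability analysis," arXiv:2608.17024, 2026.

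[11] Y. Mao, "Reconstruction of binary functions and shapes from incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp, "Sets uniquely determined by projections on axes II. Discrete case," *Discrete Math.*, vol. 91, 1991.

[13] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Math. Z.*, vol. 24, 1926.

[14] M. N. Huxley, *Area, Lattice Points, and Exponential Sums*. Oxford Univ. Press, 1996.

[15] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[16] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[17] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

[18] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

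[19] J. G. van der Corput, "Über Gitterpunkte in der Ebene," *Math. Ann.*, vol. 81, 1920.

[20] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
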